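\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\mathbf{m}}

\title{Computable Linear Entropy Inequalities Hold for the\\
Universal Density Matrix up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The negative logarithm of the universal prior on strings is Kolmogorov
complexity. G\'acs defined a universal density matrix that plays the same role
for quantum states, and asked whether its negative logarithm, the complexity
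matrix, is strongly subadditive.

We study this prior in the probability calculus of Warmuth and Kuzmin and prove
a transfer theorem. A linear inequality with computable coefficients holds for
the von Neumann entropies of the marginals of all states if and only if it
holds, up to an additive constant, as a matrix inequality between the
corresponding complexity matrices. The constant depends on the inequality and
the reference machine, but not on the dimension or the state. The result
extends to all states of separable infinite dimensional systems. In particular,
the answer to G\'acs's question is yes.

The transfer also covers entropies of the outputs of computable channels. In
finite dimension it shows that computable local channels do not increase
algorithmic mutual information, and that the conditional of the universal
density matrix predicts as well as any computable conditional, both up to a
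constant. All these statements compare logarithms of matrices. For the matrices
themselves, the underlying domination property can fail by a factor of order
$n$ on $n$ qubits.
\end{abstract}

\section{Introduction}

Bayesian inference starts from a prior, and in the conventional setting there
is a canonical one. The universal prior $\m$ of Solomonoff and Levin dominates,
up to a constant factor, every semimeasure that can be enumerated from below
\cite{Sol64,SUV17}. Its negative logarithm is prefix Kolmogorov complexity.
Although complexity is attached to a single string, it obeys the laws that
entropy obeys for distributions. Hammer, Romashchenko, Shen and Vereshchagin
\cite{HRSV00} made this precise: the linear inequalities valid for Shannon
entropy are exactly those valid for complexity with a logarithmic error.

Warmuth and Kuzmin \cite{WK10} built a Bayesian calculus in which distributions
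become density matrices and multiplication becomes
\[
X\odot Y=\exp(\log X+\log Y).
\]
They hoped that the methods of Bayesian statistics would carry over, and they
left open what the calculus could be applied to. They also observed that their
bounds seemed to exist only in the log domain. A matrix $W$ gives a unit vector
$u$ the usual probability $u^*Wu$, but their MAP bound involves the
\emph{remote pinching} $\tr(W\odot uu^*)=\exp(u^*(\log W)u)$.

In this paper we apply the calculus to the canonical prior of the generalized
setting. This is the universal density matrix $M$ of G\'acs \cite{Gac01}. We
call $K=-\log M$ the \emph{complexity matrix}. The algorithmic entropy
$\overline H(u)=u^*Ku$ of G\'acs is the negative logarithm of the remote
pinching of $M$. At the end of his paper G\'acs asks whether $\overline H$ is
strongly subadditive (he calls the property strong superadditivity). He also
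asks for a quantum form of the law that computable processing does not increase
information, and he expects translation between complexity and von Neumann
entropy to be difficult.

We show that for linear inequalities with computable data the translation is
automatic, and that it costs only a constant. For example, the strong
subadditivity theorem of Lieb and Ruskai \cite{LR73} becomes
\begin{equation}\label{e:ssa}
K(\A,\B,\C)+K(\B)\;\preceq\;K(\A,\B)+K(\B,\C)+O(1),
\end{equation}
with one constant for all dimensions. Since this is a matrix inequality, it
holds for every state, however entangled and whether or not it is computable.
Our proof uses only that the entropy inequality is true. It therefore applies
equally to inequalities that do not follow from strong subadditivity.

The conventional arguments do not survive the passage to matrices. They sort
strings by the values of several complexities at once, whereas the matrices in
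\eqref{e:ssa} need not commute. They also use that a product of increasing
sequences increases, whereas $\odot$ is not monotone. We instead grow a single
positive semidefinite matrix $R$, adding an increment whenever this raises an
entropy potential. The entropy inequality bounds the trace of $R$, so the
marginals of $R$ are dominated by the universal matrices. A state violating the
matrix inequality would then be added infinitely often, which is impossible.

The closest earlier works are \cite{Gac01} and \cite{HRSV00}. G\'acs proved
subadditivity and showed that average complexity equals entropy, up to a
constant, for computable states. Epstein \cite{Eps18} proved a chain rule
inequality in which the condition is a classical description of a state, and
conservation laws for a different measure of information. Infinite dimensional
versions of $M$ are discussed in \cite{Tak14,BOD17}. Kim \cite{Kim12} and Lin,
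Kim and Hsieh \cite{LKH23} found operator extensions of two particular entropy
inequalities, in terms of the marginals of a given state: strong subadditivity
after a partial trace, and weak monotonicity. With such marginals in place of
the universal matrices, \eqref{e:ssa} is false even in the diagonal case.

Two ideas in our proof have precedents elsewhere. For fixed, known matrices,
passing from an entropy inequality to an inequality between logarithms is convex
duality of the kind used for Brascamp--Lieb inequalities \cite{BSW23,CHV23}. We
need a solution that only increases while the data are being enumerated, and
obtaining one by growing a dual variable is the pattern of online primal-dual
algorithms \cite{BN09}.

Section~\ref{s:facts} collects the facts we use, and Section~\ref{s:univ}
defines the universal density matrix. Section~\ref{s:transfer} proves the
transfer theorem. Section~\ref{s:joint} applies it to joints and their
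marginals, and Section~\ref{s:bayes} to conditionals and Bayes rules.
Section~\ref{s:prob} shows what fails outside the log domain. The approximation
of states of infinite support is in the appendix.

\section{Facts on Matrices and Computability}\label{s:facts}

All spaces are complex Hilbert spaces with a standard basis $e_0,e_1,\dots$,
which may be finite or countably infinite. Logarithms are natural. A vector or
matrix is \emph{finite} if it has finitely many non-zero entries. It is
\emph{elementary} if, in addition, these entries have rational real and
imaginary parts. A \emph{density matrix} is a finite positive semidefinite
matrix $\rho$ of trace one, and $S(\rho)=-\tr(\rho\log\rho)$ is its entropy. We
say \emph{density operator} when infinite support is allowed.

For Hermitian matrices, possibly infinite, $G\preceq H$ means that
$u^*Gu\le u^*Hu$ for all finite $u$. A scalar stands for that multiple of the
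identity $\one$, and tensor factors $\one$ are omitted. We use the following
standard facts \cite{Bha97,NC00}.

\begin{enumerate}[label=MF\arabic*.,ref=MF\arabic*,leftmargin=*]
\item\label{mf:mon} The logarithm is operator monotone. Hence for bounded
$X\succeq0$ and trace class $D\succeq0$, the quantity
\[
\tr(D\log X):=\lim_{\delta\downarrow0}\tr\bigl(D\log(X+\delta)\bigr)
\in[-\infty,\infty)
\]
is nondecreasing in $X$.

\item\label{mf:gibbs} In finite dimension,
$\log\tr\exp H=\max_\rho\bigl(\tr(\rho H)+S(\rho)\bigr)$. This is the minimum
relative entropy principle from which \cite{WK10} derives the Bayes rule.

\item\label{mf:eta} Let $\eta(X)=\tr(X-X\log X)$. For finite $X,D\succeq0$,
\[
\eta(X+D)-\eta(X)\;\ge\;-\tr\bigl(D\log(X+D)\bigr).
\]
Indeed, with $Y=X+D$, the difference between the two sides is the unnormalized
relative entropy $\tr(X\log X-X\log Y+Y-X)\ge0$.

\item\label{mf:dpi} The relative entropy
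$\Delta(\rho,X)=\tr\bigl(\rho(\log\rho-\log X)\bigr)$ does not increase when a
completely positive trace preserving map is applied to both arguments. In
particular, mutual information does not increase under such a map on one
subsystem, and entropy is strongly subadditive.

\item\label{mf:mix} For a mixture of $r$ density matrices,
$0\le S(\sum_ip_i\rho_i)-\sum_ip_iS(\rho_i)\le\log r$.
\end{enumerate}

All objects may depend on a binary string $z$, the \emph{parameter}, and all
algorithms receive $z$ as an input. The parameter determines the spaces,
including their dimensions, by a fixed algorithm. It may be empty. Constants,
including those written $O(1)$, may depend on the programs that specify the
objects and on the reference machine. They never depend on $z$ or on a state.

A finite matrix is \emph{computable} if an algorithm outputs a finite set of
coordinates containing its support and approximates its entries to any
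precision. An infinite matrix is computable if its entries are. A Hermitian
matrix $H$ is \emph{enumerable} if, given an elementary $D\succeq0$, one can
compute rationals
\[
h_1(D)\le h_2(D)\le\dots\quad\text{with limit }\tr(DH).
\]
Computable Hermitian matrices are enumerable. So are linear combinations of
enumerable matrices with computable non-negative coefficients.

A \emph{computable map} $\Phi$ is a linear, positive, trace preserving map that
sends the matrix units $e_xe_y^*$ to uniformly computable finite matrices.
Partial traces are examples, as are computable measurements and channels in
finite dimension. The adjoint is defined by
$\tr(D\,\Phi^\dagger(G))=\tr(\Phi(D)G)$ for finite $D$.

\section{Universal Density Matrices}\label{s:univ}

Let $\m(\cdot\,|z)$ be a universal semimeasure on finite objects. It is lower
semicomputable and has sum at most one. Every lower semicomputable
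$f(\cdot\,|z)\ge0$ whose sums are bounded uniformly in $z$ satisfies
$f\le O(1)\,\m$ \cite{SUV17}.

The conventional universal prior is a mixture of points. Its generalization to
a space $\X$ is the corresponding mixture of dyads:
\begin{equation}\label{e:M}
M(\X):=\sum_v\m(v|z)\,\frac{vv^*}{v^*v},\qquad K(\X):=-\log M(\X).
\end{equation}
Here $v$ runs over the non-zero elementary vectors of $\X$. The trace of $M$ is
at most one. When $\X$ is finite dimensional and $z$ is its dimension, $M$
agrees with the matrix of G\'acs up to constant factors
\cite[Theorem~2]{Gac01}.

By enumerating $\m$ we can compute elementary matrices
$0=M_0\preceq M_1\preceq\dots$ that converge to $M$ in trace norm. We arrange
that $M_t$ is supported on the first $t$ coordinates (all of them if $t$ exceeds
the dimension) and is strictly positive definite there. The following
properties are essentially in \cite{Gac01}. We include proofs that also cover
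infinite dimension.

\begin{lemma}\label{l:univ}
The universal density matrix has the following properties.
\begin{enumerate}[label=UP\arabic*.,ref=UP\arabic*,leftmargin=*]
\item\label{up:dom} If $D_1,D_2,\dots\succeq0$ are uniformly computable finite
matrices with $\sum_t\tr D_t\le3$, then $\sum_tD_t\preceq O(1)\,M$.

\item\label{up:fin} For each finite $D\succeq0$ there is an $\varepsilon>0$
with $\varepsilon D\preceq M$. Thus $0\le\tr(DK)<\infty$, and $K$ has finite
entries. In dimension $d$ we have $K\preceq\log d+O(1)$.

\item\label{up:ent} Every density matrix satisfies $S(\rho)\le\tr(\rho K)$. If
$\rho$ is computable from $z$, then $\tr(\rho K)\le S(\rho)+O(1)$.

\item\label{up:enum} For each computable map $\Phi$, the matrix
$-\Phi^\dagger(K)$ is enumerable.

\item\label{up:advice} Replacing the parameter $z$ by a pair $(z,w)$, while
keeping the space, changes $K$ by a matrix of norm $O(1+|w|)$.
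\end{enumerate}
\end{lemma}

\begin{proof}
Property \ref{up:dom}. Compute an elementary $D_t'\succeq D_t$ with
$\tr D_t'\le\tr D_t+2^{-t}$. Gaussian elimination writes $D_t'$ as a
non-negative rational combination of dyads $vv^*/v^*v$ with elementary $v$. The
total weight given to $v$ is lower semicomputable, and the weights sum to at
most $4$. They are therefore bounded by $O(1)\,\m(v|z)$.

Property \ref{up:fin}. For large $t$, the matrix $M_t$ is strictly positive
definite on a set of coordinates that supports $D$. This gives $\varepsilon$.
By \ref{mf:mon}, $\tr(DK)\le-\tr(D\log(\varepsilon D))<\infty$. Also
$K\succeq0$ because $M\preceq\one$. For the last claim apply \ref{up:dom} to
$\one/d$.

Property \ref{up:ent}. Let $\rho=\sum_ip_iu_iu_i^*$ be an eigendecomposition.
Jensen's inequality gives $u_i^*Ku_i\ge-\log q_i$, where $q_i=u_i^*Mu_i$. Since
$\sum_iq_i\le1$, we have $-\sum_ip_i\log q_i\ge S(\rho)$. For computable $\rho$,
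use $\rho\preceq O(1)\,M$ and \ref{mf:mon}.

Property \ref{up:enum}. Let $D\succeq0$ be elementary and $D'=\Phi(D)$. Once the
first $t$ coordinates support $D'$, the numbers
\[
-\tr(D'\log M_t)=\int_0^\infty
\tr\Bigl(D'\bigl((M_t+s)^{-1}-(1+s)^{-1}\bigr)\Bigr)\,ds
\]
are finite and computable. The integrands are non-negative and decrease with
$t$. By dominated convergence the integrals decrease to $\tr(D'K)$.

Property \ref{up:advice}. Universality gives $\m(v|z)\le O(1)\,\m(v|z,w)$ and
$4^{-|w|}\m(v|z,w)\le O(1)\,\m(v|z)$. Now apply \ref{mf:mon}.
\end{proof}

The conventional case sits on the diagonal. Both $\m(e_x|z)$ and $e_x^*Me_x$
are within a constant factor of $\m(x|z)$. By \ref{mf:mon} and Jensen's
inequality, $e_x^*Ke_x$ lies between their negative logarithms. Hence
\begin{equation}\label{e:diag}
e_x^*Ke_x=-\log\m(x|z)+O(1).
\end{equation}

\section{From Entropy Inequalities to Matrix Inequalities}\label{s:transfer}

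By \ref{up:ent}, an entropy on the larger side of an inequality can always be
replaced by a complexity. The work lies in replacing those on the smaller side.
There the change can be large: a pure state of $n$ qubits has entropy zero, but
its complexity can be of order $n$.

\subsection{Entropies with Non-Negative Coefficients}

\begin{theorem}\label{t:core}
Let $H$ be an enumerable Hermitian matrix on $\X$. For $1\le j\le k$, with $k$
fixed, let $\Phi_j$ be a computable map from $\X$ to $\Y_j$ and let $b_j\ge0$
be a computable real. Put $b=\sum_jb_j$. There is a constant $C$ such that, for
every parameter $z$ for which
\begin{equation}\label{e:hyp}
\tr(\rho H)+\sum_jb_j\,S(\Phi_j(\rho))\le0
\quad\text{for all density matrices }\rho,
\end{equation}
we have
\[
H+\sum_jb_j\,\Phi_j^\dagger\bigl(K(\Y_j)\bigr)\;\preceq\;Cb.
\]
\end{theorem}

\begin{proof}
For finite $R\succeq0$ define the potential
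\[
F(R)=\tr(RH)+\sum_jb_j\,\eta(\Phi_j(R)).
\]

\emph{The construction.} Let $D_1,D_2,\dots$ be a computable list of the
non-zero elementary positive semidefinite matrices on $\X$ in which each one
occurs infinitely often. Start with $R_0=0$. At stage $t$ consider the
computable real
\[
g_t=h_t(D_t)+\sum_jb_j\Bigl(\eta\bigl(\Phi_j(R_{t-1}+D_t)\bigr)
-\eta\bigl(\Phi_j(R_{t-1})\bigr)\Bigr),
\]
where the $h_t$ enumerate $H$. It underestimates the gain in potential:
\begin{equation}\label{e:gain}
g_t\le F(R_{t-1}+D_t)-F(R_{t-1}).
\end{equation}
Compute a rational $\tilde g_t$ within $2^{-t}$ of $g_t$. If
$\tilde g_t>2^{-t}$ and $\tr(R_{t-1}+D_t)\le3$, then \emph{accept} $D_t$ and
set $R_t=R_{t-1}+D_t$. Otherwise set $R_t=R_{t-1}$. At an accepting stage
$g_t>0$, so $F(R_t)\ge0$ for all $t$.

The matrices $\Phi_j(R_t-R_{t-1})$ are positive semidefinite and uniformly
computable. For each $j$ their traces sum to at most $3$. By \ref{up:dom} there
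is a constant $\gamma$, independent of $z$, such that
\begin{equation}\label{e:dom}
\Phi_j(R_t)\preceq\gamma\,M(\Y_j)\qquad\text{for all $j$ and $t$.}
\end{equation}
We prove the theorem with $C=\log(\gamma+1)$. Fix a $z$ for which \eqref{e:hyp}
holds. If $b=0$ there is nothing to prove, so let $b>0$.

\emph{The trace test never blocks a positive gain.} Write a non-zero
$R\succeq0$ as $r\rho$ with $r=\tr R$. Since the maps preserve the trace,
\eqref{e:hyp} gives
\[
F(R)=r\Bigl(\tr(\rho H)+\sum_jb_jS(\Phi_j(\rho))\Bigr)+b\,r(1-\log r)
\le b\,r(1-\log r).
\]
Thus $F(R)\ge0$ implies $r\le e<3$. If $g_t>0$, then by \eqref{e:gain} this
applies to $R=R_{t-1}+D_t$. Consequently $D_t$ is accepted whenever
$g_t>2^{1-t}$.

\emph{No state violates the conclusion.} Suppose that an elementary density
matrix $\rho$ has
\[
\alpha:=\tr(\rho H)+\sum_jb_j\tr\bigl(\Phi_j(\rho)K(\Y_j)\bigr)-Cb>0.
\]
By \ref{up:fin} there is a rational $\varepsilon>0$ such that
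$D=\varepsilon\rho$ satisfies $\Phi_j(D)\preceq M(\Y_j)$ for all $j$. With
\eqref{e:dom} this gives $\Phi_j(R_{t-1}+D)\preceq e^C M(\Y_j)$ for all $t$.
Therefore
\begin{align*}
\eta\bigl(\Phi_j(R_{t-1}+D)\bigr)-\eta\bigl(\Phi_j(R_{t-1})\bigr)
&\overset{\text{\ref{mf:eta}}}{\ge}
-\tr\bigl(\Phi_j(D)\log\Phi_j(R_{t-1}+D)\bigr)\\
&\overset{\text{\ref{mf:mon}}}{\ge}
\varepsilon\Bigl(\tr\bigl(\Phi_j(\rho)K(\Y_j)\bigr)-C\Bigr).
\end{align*}
At every stage with $D_t=D$ we obtain
\[
g_t\ge\varepsilon\alpha-\bigl(\tr(DH)-h_t(D)\bigr).
\]
The right side tends to $\varepsilon\alpha>0$. So $D$ is accepted infinitely
often, and each time the trace grows by $\varepsilon$. This contradicts
$\tr R_t\le3$.

Hence $\alpha\le0$ for all elementary $\rho$. These are dense among the density
matrices on any fixed finite set of coordinates, which proves the matrix
inequality.
\end{proof}

\subsection{Arbitrary Coefficients and Largest Eigenvalues}

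An \emph{entropy expression} consists of a computable Hermitian matrix $H$ on
$\X$, a fixed number of computable maps $\Phi_j$ from $\X$ to $\Y_j$, and
computable reals $c_j$ of either sign. It defines a function and a matrix:
\[
E(\rho):=\tr(\rho H)+\sum_jc_j\,S(\Phi_j(\rho)),\qquad
\widehat E:=H+\sum_jc_j\,\Phi_j^\dagger\bigl(K(\Y_j)\bigr).
\]
We write $|c|=\sum_j|c_j|$. In general $E$ is neither convex nor concave.

\begin{theorem}\label{t:transfer}
For every entropy expression there is a constant $C$ such that the following
hold for all $z$.
\begin{enumerate}[label=TR\arabic*.,ref=TR\arabic*,leftmargin=*]
\item\label{tr:ineq} If $E(\rho)\le0$ for all density matrices $\rho$, then
$\widehat E\preceq C|c|$.
\item\label{tr:eig} If $\X$ is finite dimensional, then
$\bigl|\lambda_{\max}(\widehat E)-\max_\rho E(\rho)\bigr|\le C(1+|c|)$.
\item\label{tr:trace} If $\X$ is finite dimensional, then
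$\bigl|\log\tr\exp\widehat E-\max_\rho\bigl(E(\rho)+S(\rho)\bigr)\bigr|
\le C(1+|c|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Property \ref{tr:ineq}. Put $b_j=\max(c_j,0)$ and $a_j=\max(-c_j,0)$. The matrix
\[
H'=H-\sum_ja_j\,\Phi_j^\dagger\bigl(K(\Y_j)\bigr)
\]
is enumerable by \ref{up:enum}. By \ref{up:ent},
$\tr(\rho H')+\sum_jb_jS(\Phi_j(\rho))\le E(\rho)\le0$. Now apply
Theorem~\ref{t:core} to $H'$.

Property \ref{tr:eig}. The maximum $v$ of $E$ is computable from $z$, by
evaluating $E$ on finer and finer nets. Applying \ref{tr:ineq} to $E-v$ gives
the upper bound on $\lambda_{\max}(\widehat E)$. For the lower bound, search for
an elementary $\rho$ with $E(\rho)>v-1$. Each $\Phi_j(\rho)$ is then computable
from $z$. By \ref{up:ent}, $\tr(\rho\widehat E)\ge E(\rho)-O(|c|)$.

Property \ref{tr:trace}. The function $E+S$ is an entropy expression with matrix
$\widehat E+K(\X)$. By \ref{mf:gibbs} and \ref{up:ent},
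\[
\log\tr\exp\widehat E=\max_\rho\bigl(\tr(\rho\widehat E)+S(\rho)\bigr)
\le\lambda_{\max}\bigl(\widehat E+K(\X)\bigr).
\]
The upper bound follows from \ref{tr:eig}. For the lower bound, insert into the
middle expression a computable $\rho$ that maximizes $E+S$ to within one, and
use \ref{up:ent} as before.
\end{proof}

For example, the minimum output entropy of a computable finite dimensional
channel $\Phi$ equals $\lambda_{\min}(\Phi^\dagger(K))+O(1)$. When the $\Phi_j$
are partial traces, $\exp\widehat E$ is the $\odot$ product of $\exp H$ and the
powers $M(\Y_j)^{-c_j}$. For fixed exponents, \ref{tr:trace} thus determines the
trace of every such product up to a constant factor.

\section{Joints and Their Marginals}\label{s:joint}

Consider $k$ spaces $\A_1,\dots,\A_k$. For a non-empty
$I\subseteq\{1,\dots,k\}$, let $\A_I$ be the tensor product of the $\A_i$ with
$i\in I$, and let $\rho_I$ be the marginal of $\rho$ on $\A_I$. We abbreviate
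$K_I=K(\A_I)$. For a density operator $\rho$, the number
$\tr(\rho_IK_I)\in[0,\infty]$ is defined by \ref{mf:mon}.

\begin{theorem}\label{t:joint}
For fixed computable reals $c_I$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\sum_Ic_I\,S(\rho_I)\ge0$ for all density matrices $\rho$, in all finite
dimensions.
\item There is a constant $C$ such that, for all finite dimensions
$d_1,\dots,d_k$ given as the parameter,
\[
\sum_Ic_I\,K_I\succeq-C.
\]
\item There is a constant $C$ such that, when all $\A_i$ are infinite
dimensional and the parameter is empty, every density operator $\rho$ satisfies
\[
\sum_{c_I<0}|c_I|\,\tr(\rho_IK_I)\le\sum_{c_I>0}c_I\,\tr(\rho_IK_I)+C.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a) and apply \ref{tr:ineq} to $E(\rho)=-\sum_Ic_IS(\rho_I)$. This gives
(b). It also gives (c) for density matrices, and so for all finite positive
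semidefinite matrices of trace at most one.

For a general density operator $\rho$, Lemma~\ref{l:approx} in the appendix
provides such matrices $\rho^{(j)}\to\rho$ with
$\limsup_j\tr(\rho^{(j)}_IK_I)\le\tr(\rho_IK_I)+O(1)$ for all $I$. This controls
the right side of (c). Each term on the left side is a supremum over $\delta$ of
functions that are continuous in trace norm, so it is lower semicontinuous.
Letting $j\to\infty$ proves (c).

Now suppose that (a) fails. By continuity there is an elementary $\rho$ with
$\sum_Ic_IS(\rho_I)=-\alpha<0$. Regard $\rho^{\otimes N}$ as a state of $k$
parties of dimensions $d_i^N$. In the setting of (b) this state is computable
from the parameter. In the setting of (c) we apply \ref{up:dom} to the sequence
$N^{-2}\rho_I^{\otimes N}$. In both cases
$\tr(\rho_I^{\otimes N}K_I)=NS(\rho_I)+O(\log N)$. Hence
$\sum_Ic_I\tr(\rho_I^{\otimes N}K_I)=-\alpha N+O(\log N)$, and both (b) and (c)
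fail.
\end{proof}

The conventional statement is obtained in the same way. Compose each partial
trace with the map that erases off-diagonal entries. A valid Shannon inequality
then gives an entropy expression with $E\le0$. By \eqref{e:diag}, the diagonal
entries of the resulting matrix inequality are the same inequality for the
prefix complexities of strings.

The constant in Theorem~\ref{t:joint} depends on the inequality. With a
logarithmic error one can treat all inequalities at once, computable or not.

\begin{corollary}\label{c:profile}
Let each $\A_i$ consist of $n\ge2$ qubits, with $n$ as the parameter. As $\rho$
ranges over all density matrices, the sets
\[
\mathcal K_n=\bigl\{(\tr(\rho_IK_I))_I\bigr\}\quad\text{and}\quad
\mathcal S_n=\bigl\{(S(\rho_I))_I\bigr\}
\]
have Hausdorff distance $O(\log n)$, with a constant depending on $k$.
\end{corollary}

\begin{proof}
Let the coefficients $c_I\in[-1,1]$ be multiples of $1/n$. They are described by
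$O(\log n)$ bits, which we add to the parameter. By \ref{tr:eig} and
\ref{up:advice}, the maxima of $\sum_Ic_Ix_I$ over $\mathcal K_n$ and over
$\mathcal S_n$ differ by $O(\log n)$. All coordinates in both sets are $O(n)$,
so rounding extends this to arbitrary $c_I\in[-1,1]$. Therefore the convex hulls
of the two sets are at distance $O(\log n)$.

The set $\mathcal K_n$ is convex. By Carath\'eodory's theorem, a point in the
convex hull of $\mathcal S_n$ is an average of at most $2^k$ points of
$\mathcal S_n$. By \ref{mf:mix}, the corresponding mixture of states has
entropies within $k\log2$ of that average.
\end{proof}

\section{Conditionals and Bayes Rules}\label{s:bayes}

In this section all spaces are finite dimensional. Priors, likelihoods and
conditionals are strictly positive definite.

\subsection{Bounds}

In the conventional case, if $h$ is lower semicomputable and
$\sum_xe^{h(x)}\le1$, then $e^h$ is an enumerable semimeasure. So
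$h\le\log\m+O(1)$ by definition. For matrices this argument is not available,
because the exponential is not monotone. The conclusion nevertheless holds.

\begin{corollary}\label{c:kraft}
If $H$ is enumerable and $\tr\exp H\le1$, then $H\preceq\log M+O(1)$.
\end{corollary}

\begin{proof}
By \ref{mf:gibbs}, $\tr(\rho H)+S(\rho)\le0$ for all $\rho$. Apply
Theorem~\ref{t:core} with the identity map.
\end{proof}

Thus $K$ is, up to a constant, the least Hermitian matrix that can be
approximated from above and satisfies the Kraft inequality $\tr\exp(-K)\le1$.
Matrices with enumerable logarithms are closed under $\odot$, so the corollary
applies to every product $W\odot L_1\odot\dots\odot L_r$ of such priors and
likelihoods whose trace is at most one.

The MAP bound of \cite{WK10} says that
$-\log\tr(W\odot L)\le\min_u\bigl(-u^*(\log L)u-u^*(\log W)u\bigr)$, where $u$
ranges over unit vectors. Subtracting the complexity of the direction makes this
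bound tight. For computable $W$ and $L$,
\begin{equation}\label{e:map}
-\log\tr(W\odot L)=\min_u\bigl(-u^*(\log L)u-u^*(\log W)u-u^*Ku\bigr)+O(1).
\end{equation}
This is \ref{tr:eig} for $E(\rho)=\tr(\rho(\log W+\log L))+S(\rho)$, combined
with \ref{mf:gibbs}.

\subsection{The Universal Conditional}

Following Cerf and Adami \cite{CA99} and rule CP1 of \cite{WK10}, we define
\[
M(\A|\B):=M(\A,\B)\odot\bigl(\one\otimes M(\B)\bigr)^{-1}.
\]
Its negative logarithm is $K(\A|\B):=K(\A,\B)-K(\B)$. The mutual information
matrix is $K(\A{:}\B):=K(\A)-K(\A|\B)$.

Call a matrix $Q$ on $\A\otimes\B$ a \emph{conditional} if it never produces
total probability above one, that is, if $\tr(Q\odot(\one\otimes W))\le1$ for
every prior $W$ on $\B$. By the Golden--Thompson inequality, every $Q$ with
$\tr_\A Q\preceq\one$ is a conditional. So is the Cerf--Adami conditional of any
joint, as the proof of \ref{uc:total} below shows.

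\begin{theorem}\label{t:cond}
The universal conditional obeys the following rules.
\begin{enumerate}[label=UC\arabic*.,ref=UC\arabic*,leftmargin=*]
\item\label{uc:total} Total probability. For every prior $W$ on $\B$, computable
or not,
\[
\log\tr\bigl(M(\A|\B)\odot(\one\otimes W)\bigr)=O(1).
\]
\item\label{uc:univ} Universality. Every conditional $Q$ with an enumerable
logarithm satisfies
\[
\log Q\preceq\log M(\A|\B)+O(1).
\]
\item\label{uc:ssa} Strong subadditivity. $K(\A|\B,\C)\preceq K(\A|\B)+O(1)$.
\item\label{uc:cons} Conservation of information. If $\Psi$ is a completely
positive computable map from $\B$ to $\C$, then
\[
(\mathrm{id}\otimes\Psi)^\dagger\bigl(K(\A{:}\C)\bigr)\preceq K(\A{:}\B)+O(1).
\]
\item\label{uc:unc} Uncertainty. Let $\A$ consist of $n$ qubits. Let $\Pi_1$ and
$\Pi_2$ dephase $\A$ in the standard and the Hadamard basis. Then
\[
\Pi_1^\dagger\bigl(K(\A|\B)\bigr)+\Pi_2^\dagger\bigl(K(\A|\B)\bigr)
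\succeq n\log2+K(\A|\B)-O(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Rule \ref{uc:total}. By \ref{mf:gibbs}, the quantity in question equals
\[
\max_\rho\Bigl(-\Delta\bigl(\rho,M(\A,\B)\bigr)
+\Delta\bigl(\rho_\B,M(\B)\bigr)-\Delta(\rho_\B,W)\Bigr).
\]
Applying \ref{up:dom} to the increments of the enumerations gives
\[
\tr_\A M(\A,\B)\preceq O(1)\,M(\B),\qquad
e_0e_0^*\otimes M(\B)\preceq O(1)\,M(\A,\B).
\]
The first relation, with \ref{mf:dpi}, \ref{mf:mon} and
$\Delta(\rho_\B,W)\ge0$, bounds the maximum by $O(1)$. (For a joint and its
exact marginal the bound is zero.) The second relation shows that
$\rho=e_0e_0^*\otimes W$ attains a value of at least $-O(1)$.

Rule \ref{uc:univ}. The matrix $H=\log Q-K(\B)$ is enumerable by \ref{up:enum}.
Taking $W=M(\B)/\tr M(\B)$ shows that $\tr\exp H\le1$. Corollary~\ref{c:kraft}
gives $H\preceq-K(\A,\B)+O(1)$, which is the claim.

Rules \ref{uc:ssa}--\ref{uc:unc}. Each is \ref{tr:ineq} applied to a known
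entropy inequality. The first two inequalities are in \ref{mf:dpi}. The third is
the uncertainty relation of \cite{BCC10},
\[
S(\A|\B)_{\Pi_1(\rho)}+S(\A|\B)_{\Pi_2(\rho)}\ge n\log2+S(\A|\B)_\rho,
\]
where $S(\A|\B)_\rho=S(\rho)-S(\rho_\B)$.
\end{proof}

Rule \ref{uc:ssa} is \eqref{e:ssa}. It answers G\'acs's question on strong
subadditivity, and \ref{uc:cons} supplies a conservation law of the kind he
asked for. Rule \ref{uc:univ} extends Solomonoff's dominance to quantum side
information. Charge a conditional $Q$ the loss $-\tr(\rho\log Q)$ on the joint
state $\rho$. Then the regret of $M(\A|\B)$ against any computable conditional
is bounded by a constant, for all $\rho$ and in all dimensions.

\section{The Probability Domain}\label{s:prob}

In the conventional case an inequality between logarithms can be exponentiated.
We give two examples showing that our results have no such reformulation.

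The first concerns the other complexity considered by G\'acs,
$-\log\tr(\rho M)$, which uses the usual probability in place of the remote
pinching. Let $\A$ and $\B$ consist of $n$ qubits each. The $2^n-1$ vectors
\[
w_x=(e_0\otimes e_x+e_x\otimes e_0)/\sqrt2,\qquad x\ne0,
\]
are orthonormal, so one of them has $w_x^*M(\A,\B)w_x\le1/(2^n-1)$. Both
marginals of $w_xw_x^*$ dominate $e_0e_0^*/2$, so their complexities in this
sense are $O(1)$. Thus even subadditivity fails, by $n\log2-O(1)$.

The second example shows that Corollary~\ref{c:kraft} cannot be strengthened to
$\exp H\preceq O(1)\,M$, although this is true for diagonal $H$.

\begin{theorem}\label{t:prob}
There is an enumerable Hermitian matrix $H$ on $n$ qubits, with $n$ as the
parameter, such that $\tr\exp H\le1$ and such that $\exp H\preceq\gamma M$
implies $\gamma\ge n/2100$.
\end{theorem}

\begin{proof}
Let $T=2^n-1$ and $\theta=(nT)^{-1/2}$. For $1\le t\le T$ define
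\begin{gather*}
u_t=e_0+\theta\sum_{j=1}^te_j,\qquad
G_t=\sum_{j=1}^t(e_j-\theta e_0)(e_j-\theta e_0)^*+2\sum_{j=t+1}^Te_je_j^*,\\
H_t=-nG_t+2t/T-3.
\end{gather*}
From
$(e_t-\theta e_0)(e_t-\theta e_0)^*\preceq2e_te_t^*+2\theta^2e_0e_0^*$ we get
$G_t-G_{t-1}\preceq2\theta^2$. Hence $H_t\succeq H_{t-1}$.

We have $G_tu_t=0$, and $x^*G_tx\ge x^*x$ for $x$ orthogonal to $e_0$. So $G_t$
has one zero eigenvalue and $T$ eigenvalues that are at least one. Since
$u_t^*u_t\le2$, it follows that
\begin{equation}\label{e:path}
\tr\exp H_t\le e^{-1}(1+Te^{-n})\le1,\qquad u_tu_t^*\preceq2e^3\exp H_t.
\end{equation}

We claim that $u_tu_t^*\preceq\lambda M$ for all $t$ implies $\lambda\ge n/25$.
Let $U$ have columns $u_1,\dots,u_T$. Deleting its top row leaves $\theta$ times
the triangular all-ones matrix of order $T$. The singular values of that
triangular matrix are well known to be
\[
\frac1{2\sin\frac{(2i-1)\pi}{4T+2}}\ge\frac{2T+1}{(2i-1)\pi},\qquad1\le i\le T.
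\]
Their sum is at least $\frac{2T+1}{2\pi}\log(2T+1)\ge Tn/5$. So the trace norm
of $U$ satisfies $\|U\|_1^2\ge\theta^2T^2n^2/25=Tn/25$. On the other hand, the
assumption says that $u_t^*M^{-1}u_t\le\lambda$ for all $t$. By the
Cauchy--Schwarz inequality,
\[
\|U\|_1^2\le\tr M\cdot\tr(U^*M^{-1}U)\le\lambda T.
\]
This proves the claim.

Now put $\lambda=n/26$ and run the following process, starting at $t=1$. Search
for an $s$ such that $\lambda M_s-u_tu_t^*$ is strictly positive definite, a
condition that can be verified in finite time when it holds. When one is found,
move on to $t+1$. By the claim, the search goes on forever at some $t\le T$. Let
$H=H_t$ for this $t$. The matrix $H$ is enumerable, since the matrices visited
by the process increase.

If $u_tu_t^*\preceq(\lambda/2)M$ held, the search would succeed, because
$M_s\to M$ and $M$ is strictly positive definite. So by \eqref{e:path},
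$\exp H\preceq\gamma M$ forces $2e^3\gamma>n/52$. Hence $\gamma>n/2100$.
\end{proof}

\section{Conclusions}

The universal density matrix fits the calculus of Warmuth and Kuzmin with only
constant losses. Its conditional is normalized and universal, it makes their MAP
bound tight, and its logarithm obeys every valid linear entropy inequality with
computable coefficients. Theorem~\ref{t:prob} shows that working in the log
domain, which they found necessary in practice, is unavoidable for this prior.

Our results concern an uncomputable matrix. They give neither an efficient
inference method nor a physical implementation of the $\odot$ Bayes rule. Two
technical questions also remain. We do not know whether the error in
Corollary~\ref{c:profile} can be made constant, which would give one constant
for all normalized inequalities on $k$ parties. Nor do we know whether the order
$n$ in Theorem~\ref{t:prob} is the worst possible.

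\appendix
\section{States of Infinite Support}

We work in the setting of Theorem~\ref{t:joint}(c). Cutting a state off at the
$s$th basis vector can raise its complexity, since the result may reveal $s$.
The following lemma finds cutoffs for which the cost stays bounded on all
marginals at once.

\begin{lemma}\label{l:approx}
There is a constant $C$ with the following property. For every density operator
$\rho$ there are finite matrices $\rho^{(j)}\succeq0$ of trace at most one that
converge to $\rho$ in trace norm and satisfy
\[
\limsup_{j\to\infty}\tr\bigl(\rho^{(j)}_IK_I\bigr)\le\tr(\rho_IK_I)+C
\qquad\text{for all }I.
\]
\end{lemma}

\begin{proof}
\emph{The cutoffs.} On each $\A_I$, let $P_s$ project onto the product basis
vectors all of whose indices are below $s$. Order each product basis by largest
index, so that the approximation $M_s(\A_I)$ is supported in the range of $P_s$.
Put $\omega_t=\sum_I\tr M_t(\A_I)$. For $j\ge1$ and $t\ge0$, let $s(j,t)$ be the
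least $s$ with $\lfloor2^j\omega_s\rfloor=\lfloor2^j\omega_t\rfloor$. This
function is computable.

The sequence $\omega_t$ is bounded and nondecreasing. So for each $j$ there is
an $s_j$ with $s(j,t)=s_j$ for all $t\ge s_j$, and
\begin{equation}\label{e:tail}
\tr\bigl(M(\A_I)-M_{s_j}(\A_I)\bigr)\le2^{-j}\qquad\text{for all }I.
\end{equation}
Since $M(\A_I)$ has infinite rank, $s_j\to\infty$. Hence the matrices
$\rho^{(j)}=P_{s_j}\rho P_{s_j}$ converge to $\rho$ in trace norm.

\emph{A comparison matrix.} Fix $I$ and write $M=M(\A_I)$, $K=K_I$ and
$\sigma=\rho_I$. We may assume that $\tr(\sigma K)<\infty$. The matrices
\[
j^{-2}P_{s(j,t)}(M_{t+1}-M_t)P_{s(j,t)},\qquad j\ge1,\ t\ge0,
\]
are uniformly computable and have total trace at most $2$. By \ref{up:dom} their
sum is at most $\gamma M$ for a constant $\gamma$. Now fix $j$, write
$P=P_{s_j}$, and keep only the terms with this $j$ and $t\ge s_j$. We get
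$j^{-2}P(M-M_{s_j})P\preceq\gamma M$. Together with \eqref{e:tail}, this shows
that
\[
N_j:=M_{s_j}+j^{-2}(M-M_{s_j})
\]
satisfies
\begin{equation}\label{e:N}
PN_jP\preceq(\gamma+1)M,\qquad j^{-2}M\preceq N_j\preceq\one,\qquad
M\preceq N_j+2^{-j}.
\end{equation}

\emph{The cost of cutting off.} Let $P'=\one-P$. Then
$N_j\preceq2(PN_jP+P'N_jP')$. The right side is block diagonal and
$P'N_jP'\preceq\one$. So \ref{mf:mon} and \eqref{e:N} give
\[
\tr(\sigma\log N_j)\le\log2+\tr\bigl(P\sigma P\log(PN_jP)\bigr)
\le\log(2\gamma+2)-\tr(P\sigma P\,K).
\]
Moreover $\rho^{(j)}_I\preceq P\sigma P$ and $K\succeq0$. Therefore
\begin{equation}\label{e:cut}
\tr\bigl(\rho^{(j)}_IK\bigr)\le-\tr(\sigma\log N_j)+\log(2\gamma+2).
\end{equation}

\emph{The limit.} For $x>0$ we have
$-\log x=-\log(x+2^{-j})+\int_0^{2^{-j}}(x+y)^{-1}dy$. Apply this identity to
$N_j$. Bound the first term using $M\preceq N_j+2^{-j}$ and the second using
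$j^{-2}M\preceq N_j$. The result is
\[
-\tr(\sigma\log N_j)\le\tr(\sigma K)
+\tr\bigl(\sigma\log(\one+j^22^{-j}M^{-1})\bigr).
\]
Since $\tr(\sigma K)<\infty$, the last term tends to zero by dominated
convergence. With \eqref{e:cut} this proves the lemma, where $C$ is the largest
of the constants $\log(2\gamma+2)$ over all $I$.
\end{proof}

\end{document}
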